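# The Label Cost of Multimodal Fusion: A Trichotomy and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeled unimodal data and unlabeled multimodal data are often plentiful, while labeled multimodal data are expensive. We determine how many of the expensive examples are needed to learn a model in which a fusion head combines the outputs of unimodal encoders. For any number of modalities and classes, every finite head falls into one of three cases. At fixed accuracy, it needs **no** multimodal labels, **Θ(min{κ, d})** of them, or **Θ(d)** of them. Here d is the VC dimension of the encoders and κ is a χ² measure of dependence between the modalities. Two linear programs decide which case holds. The main step is a rigidity theorem: if no modality's effect is reversed by the others, the cheap data leave only exp(O(κ)) substantially different models, however complex the encoders are. Bounds independent of d also hold for unknown monotone heads and for late fusion with unbounded logits. For late fusion, a constant number of multimodal labels can replace exponentially many unimodal ones. We apply these results to estimating synergy, planning data collection, and choosing representations.

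## 1 Introduction

A basic question in multimodal learning is which interactions between modalities can be learned without seeing the modalities labeled together. Liang et al. (2024) formalized this setting and derived lower and upper bounds on the *synergy* of two modalities, in order to predict performance and to decide whether joint labels are worth collecting. Their bounds assume exact marginals and do not produce a predictor. They can also be far apart: on MOSEI they are 0.01 and 0.97 bits.

In this paper we ask for the multimodal predictor itself, and we count the labeled multimodal examples required to learn it. The modalities may be continuous and high-dimensional, the labels may be noisy, and all samples are finite. Our contributions are:

1. **A classification of all finite fusion heads** by their label cost, with matching bounds at fixed accuracy (Theorem 1). The cost is governed by whether effects can be reversed, and is not determined by the amount of synergy.
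2. **Label bounds independent of encoder complexity** for unknown monotone fusion and for late fusion (Theorem 4).
3. **An exponential gap between few labels and none** (Theorem 5). It also shows that the redundancy-based lower bound of Liang et al. can require exponentially many samples to estimate.
4. **Applications.** Under these models, synergy and optimal accuracy can be estimated to any precision (Corollary 6). Short self-supervised codes, together with unimodal predictions, retain what fusion needs (Theorem 7).

## 2 Related Work and Technical Background

### 2.1 Semi-supervised multimodal learning

Let $X=(X_1,\dots,X_m)$, $m\ge2$, have law $\mu$ on a product of measurable spaces $\mathcal X_i$. The label $Y$ takes $k$ values, and $p(x)\in\Delta_k$ is its law given $X=x$. We call $(\mu,p)$ a *task*. A learner receives independent samples of two kinds:

- *Auxiliary data:* $N$ copies of $X$ and, for each $i$, $N$ copies of $(X_i,Y)$.
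- *Multimodal labels:* $M$ copies of $(X,Y)$.

We write $\|\cdot\|$ for total variation distance and measure error by $\operatorname{dist}(f,p)=\mathbb E\|f(X)-p(X)\|$. To *learn to error $\varepsilon$* is to output $f$ with $\operatorname{dist}(f,p)\le\varepsilon$ with probability at least 0.9. The classifier $\arg\max f$ is then within $2\varepsilon$ of the Bayes accuracy. Logarithms are natural, and we assume the usual measurability conditions of VC theory.

A *fusion model* has the form
$$p(x)=F\big(c_1(x_1),\dots,c_m(x_m)\big).$$
The *head* $F$ maps a finite set $A=A_1\times\dots\times A_m$, with $|A|\ge2$, to $\Delta_k$. The unknown *encoders* $c_i:\mathcal X_i\to A_i$ belong to known classes $\mathcal C_i$, and $\mathcal C=\prod_i\mathcal C_i$. The classes have *dimension at most $d$*, where $d\ge1$, if every family $\{c_i^{-1}(\alpha):c_i\in\mathcal C_i\}$ has VC dimension at most $d$.

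### 2.2 Multimodal interactions and modality dependence

For finite $\mathcal X_i$, let $J$ be the maximum of $H_q(Y|X)$ over joint laws $q$ that have the correct marginal on every $(X_i,Y)$. The synergy is
$$S=J-H(Y|X)$$
(Bertschinger et al., 2014; Griffith and Koch, 2014). For $m=2$, the unique information is $U_1=H(Y|X_2)-J$, symmetrically for $U_2$, and the redundancy is $R=I(X_1;Y)-U_1$. The bound $\underline S_{\rm R}$ of Liang et al. is the least synergy compatible with all three pairwise marginals. It is attained by the law of maximum entropy (see also Rosas et al., 2016).

**Definition 1** (Modality dependence). Let $\omega_i$ be the density of $\mu$ with respect to $\mu_i\otimes\mu_{-i}$, the product of the laws of $X_i$ and of the other modalities. Set $\kappa(\mu)=\max_i\mathbb E_{\mu_i\otimes\mu_{-i}}[\omega_i^2]$, or $\infty$ if a density does not exist.

Independent modalities have $\kappa=1$. For two modalities, $\kappa-1$ is the sum of the squared nonlinear canonical correlations. We always have $I(X_i;X_{-i})\le\log\kappa(\mu)$ and $\kappa(\mu)\le\max_i|\mathcal X_i|$. By Cauchy–Schwarz,
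$$\mathbb E_\mu h\le\big(\kappa(\mu)\,\mathbb E_{\mu_i\otimes\mu_{-i}}h^2\big)^{1/2}.\tag{1}$$

### 2.3 Earlier guarantees and tools

**Multi-view learning** saves labels by assuming that each modality alone is nearly sufficient (Blum and Mitchell, 1998; Sridharan and Kakade, 2008; Tosh et al., 2021). Under that assumption, Kakade and Foster (2007) showed that a sum of squared canonical correlations controls the label cost of linear regression. The assumption rules out substantial uniqueness and synergy, and we do not make it. Our learner follows the scheme of Balcan and Blum (2010), which covers the hypotheses compatible with cheap data and then uses labels to select one. Our contribution is the bound on that cover.

**Recovery from marginals** goes back to Chow (1961), who showed that threshold functions are determined by their unimodal marginals. Fishburn et al. (1991) studied this uniqueness on finite grids, and De et al. (2014) and Diakonikolas and Kane (2019) gave robust versions on the uniform Boolean cube. Our zero-label upper bound is an extension of Chow's argument. For independent modalities, sorting by marginal means is a known way to estimate monotone matrices (Chatterjee and Mukherjee, 2019). Our main case has dependent modalities and marginals that do *not* determine the task.

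**Tools.** Lemma 2 is the pinning, or correlation rounding, lemma (Montanari, 2008; Barak et al., 2011; Raghavendra and Tan, 2012). Theorem 7 uses an entropy increment as in Tao (2006), applied to the co-clustering objective of Dhillon et al. (2003). The construction for Theorem 5 is in the spirit of the universality of three-layer tables (De Loera and Onn, 2006).

## 3 Counting Multimodal Labels

### 3.1 Understanding three kinds of fusion

Consider maps $\psi_i:A_i\times A_i\to\mathbb R^k$ with $\psi_i(\alpha,\beta)=-\psi_i(\beta,\alpha)$. The vector $\psi_i(\alpha,\beta)$ proposes a direction in which the label distribution moves when code $i$ changes from $\beta$ to $\alpha$. We ask that
$$\Psi(a,b):=\sum_{i=1}^m\big\langle\psi_i(a_i,b_i),\,F(a)-F(b)\big\rangle\ \ge\ \|F(a)-F(b)\|.\tag{2}$$

**Definition 2** (Kinds of heads). A head is *globally ordered* if some $\psi$ satisfies (2) for all $a,b\in A$. It is *locally ordered* if some $\psi$ satisfies (2) whenever $a$ and $b$ differ in one coordinate. It is *reversing* if it is not locally ordered. We call $\psi$ a *certificate*, and let $\lambda\ge1$ bound the absolute values of its entries.

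Both order conditions are linear feasibility problems. The following examples show what they mean.

1. **Boolean heads.** For $F:\{0,1\}^m\to\{0,1\}$, condition (2) asks for weights $w$ with $w\cdot(a-b)\ge1$ whenever $F(a)=1$ and $F(b)=0$. The globally ordered heads are therefore the threshold functions. The locally ordered heads are those that are monotone after negating some inputs.

2. **Equal synergy, different kinds.** On two uniform bits, $Y=a_1+a_2$ and $Y=a_1\oplus a_2$ both have one bit of synergy. The first is globally ordered, with $\psi_i(\alpha,\beta)_y=(\alpha-\beta)y$. The second is reversing.

3. **The middle case.** For binary labels, local order means that each $A_i$ can be ordered so that $\Pr(Y=1|a)$ is monotone. Consider these tables of $\Pr(Y=1)$:
$$G=\frac1{10}\begin{pmatrix}1&2&6\\3&5&7\\4&8&9\end{pmatrix},\qquad f^0=\frac1{10}\begin{pmatrix}3&5\\4&8\end{pmatrix},\qquad f^1=\frac1{10}\begin{pmatrix}2&6\\5&7\end{pmatrix}.\tag{3}$$
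The head $G$ is monotone. On uniform $u,v\in\{1,2\}$, the models $f^0(u,v)=G(u+1,v)$ and $f^1(u,v)=G(u,v+1)$ have the same unimodal marginals. Hence $\Psi$ averages to zero between them, and $G$ is not globally ordered.

### 3.2 Lower and upper bounds on the label cost

Let $M_F(d,\kappa,\varepsilon)$ be the least $M$ with the following property. For all input spaces and encoder classes of dimension at most $d$, some learner uses finitely many auxiliary samples and $M$ multimodal labels to learn, to error $\varepsilon$, every task with head $F$ and $\kappa(\mu)\le\kappa$.

**Theorem 1** (Trichotomy). *Fix any head $F$. Let $\kappa$ be sufficiently large and $\varepsilon$ sufficiently small. These thresholds and all implied constants depend only on $F$.*

1. *If $F$ is globally ordered, then $M_F=0$, even for $\kappa=\infty$.*
2. *If $F$ is locally but not globally ordered, then*
$$\frac{\min\{\kappa,d\}}{\varepsilon}\ \lesssim\ M_F\ \lesssim\ \frac{\min\{\kappa/\varepsilon^2,\ d\log(1/\varepsilon)\}}{\varepsilon}.$$
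3. *If $F$ is reversing, then $d/\varepsilon\lesssim M_F\lesssim d\log(1/\varepsilon)/\varepsilon$.*

*The upper bounds use $N=O(d\log(1/\varepsilon)/\varepsilon^2)$. The lower bounds hold even if $\mu$ and the laws of all $(X_i,Y)$ are known exactly.*

In the first two cases, the auxiliary data can pay the entire cost of encoder complexity. In the third, unlimited auxiliary data do not change the worst-case dependence on $d$. The proof is in Appendix A.3, and its main ingredient is the following theorem.

**Theorem 2** (Rigidity). *Let $F$ be locally ordered, $\kappa(\mu)\le\kappa$ and $\delta>0$. Let $V$ be any set of encoder tuples such that all distinct $c,c'\in V$ satisfy*
$$\mathbb E\,\Psi(c(X),c'(X))\le\delta\qquad\text{and}\qquad\operatorname{dist}(F\circ c,F\circ c')>4\delta .$$
*Then $|V|\le|A|^t$, where $t=\lceil50m^4\lambda^2\kappa\log|A|/\delta^2\rceil$.*

Each $\psi_i$ reads one modality, so $\mathbb E\Psi=0$ for two models with the same unimodal marginals. Theorem 2 therefore bounds the ambiguity left by those marginals, with no assumption on the encoders.

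To see why it holds, draw a random member of $V$ and reveal its codes at a few inputs. At a typical new input, its $m$ codes are then nearly independent. For independent codes, the one-coordinate version of (2) implies the full version on average. The revealed codes thus nearly determine the model. Appendix A.1 gives the details.

**Proposition 3** (Refinements of the middle case). *Let $F$ be locally but not globally ordered, with the conventions of Theorem 1.*

- *(a) For some such $F$ with $m=k=2$, we have $M_F\gtrsim\min\{\kappa/\varepsilon^2,d\}/\varepsilon$. So the rate $\kappa/\varepsilon^3$ cannot be improved in general.*
- *(b) Replace the bound on $\kappa$ by $\max_iI(X_i;X_{-i})\le I$, where $I\ge1$. The label cost, maximized over $d$, is then $\exp(\Theta(I/\varepsilon))$.*
- *(c) Suppose $|\mathcal X_i|\le n$, with $n\ge2$, and the encoders are arbitrary. Then $O(\kappa/\varepsilon^3)$ multimodal labels, $\operatorname{poly}(n/\varepsilon)$ auxiliary samples and time $n^{O(\kappa/\varepsilon^2)}$ suffice.*

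*Computational complexity.* Part (c) gives polynomial time for clustered modalities when $\kappa$ and $\varepsilon$ are fixed. For general encoder classes, our guarantees concern sample size only.

### 3.3 Unknown heads and real-valued encoders

We next remove the assumptions that the head is known and finite. We consider two models, with unknown scores $g_i$ from known classes.

- *Monotone fusion:* $Y$ is binary and $\Pr(Y=1|x)=\Phi(g_1(x_1),\dots,g_m(x_m))$. Here $\Phi:\mathbb R^m\to[0,1]$ is any unknown nondecreasing function.
- *Late fusion:* $p(x)=\operatorname{softmax}\big(\sum_ig_i(x_i)\big)$, with no bound on the logits $g_i(x_i)\in\mathbb R^k$.

Now $d$ bounds the VC dimension of the sets $\{g_i>t\}$ or $\{g_{i,y}-g_{i,y'}>t\}$, respectively, as $g_i$ and $t$ vary.

**Theorem 4** (Unknown heads). *Fix $m$ and $k$, and let $\varepsilon\le1/2$. When $\kappa(\mu)\le\kappa$, both models can be learned to error $\varepsilon$ with $N=d\cdot\operatorname{poly}(\kappa/\varepsilon)$ and $M=\operatorname{poly}(\kappa/\varepsilon)$. For monotone fusion,*
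$$M=O\big(\kappa^{m-1}\varepsilon^{-2m-1}+\kappa\,\varepsilon^{-4}\log^2(\kappa/\varepsilon)\big)$$
*suffices, and $M=\Omega(\kappa^{m-1})$ is necessary when $\kappa\ge m$ and $\varepsilon<1/40$.*

On finite alphabets, a late-fusion task is the maximum-entropy law with its marginals. Exact marginals therefore identify it within the model, and $S=\underline S_{\rm R}$. This identification can be extremely unstable.

**Theorem 5** (Few labels versus none). *There is an absolute $\varepsilon_0>0$ such that the following holds for all large $n$. Consider late fusion with three classes and two independent modalities, each with at most $3n+3$ symbols. If $M=0$, then learning to error $\varepsilon_0$ requires $N=\Omega(2^n)$. So does estimating $S$ or $\underline S_{\rm R}$ within $\varepsilon_0$ with probability 0.9.*

By Theorem 4 and Corollary 6 below, $M=O(1)$ and $N=O(n)$ suffice for the same problems. Theorems 4 and 5 are proved in Appendices A.5 and A.7.

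## 4 Implications for Performance, Data Collection and Model Selection

**RQ1: Estimating interactions.** *Can the gap between the synergy bounds be closed?* For the models above it can, at no further label cost.

**Corollary 6.** *Fix $m$ and $k$. Suppose $|\mathcal X_i|\le n$ and $\operatorname{dist}(f,p)\le\varepsilon\le1/2$. From $f$ and $O(n/\varepsilon^2)$ fresh unlabeled examples, with probability 0.99, one can estimate the Bayes accuracy within $O(\varepsilon)$ and $S$ within $O(\varepsilon\log(1/\varepsilon))$. For $m=2$, the latter bound also holds for $R$, $U_1$ and $U_2$.*

**RQ2: Data collection.** *How many joint labels should be bought?* The learner of Theorem 1 first builds a list of $L$ candidates from auxiliary data. It then needs $O(\log(2L)/\varepsilon)$ labels, so the budget is known before labeling starts and without estimating $\kappa$. Stronger dependence raises the worst-case budget, because each isolated cluster of co-occurring inputs can hide its own interaction.

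**RQ3: Model selection.** *What should a fusion layer receive?* For locally ordered heads, it is enough to give it each modality's prediction and a short code chosen without labels. Let $T=\mathrm{KL}(\mu\,\|\bigotimes_i\mu_i)$ be the total correlation, which is at most $m\log\kappa(\mu)$.

**Theorem 7** (Task-independent codes). *Let $T<\infty$, $K\ge2$ and $0<\eta\le1/2$. There are maps $\phi_i$ on $\mathcal X_i$, depending only on $\mu,K,k,\eta$, whose outputs have*
$$O\big(T\eta^{-2}(\log K+k\log(k/\eta))\big)$$
*bits and which have the following property. Suppose that:*

- *$\operatorname{dist}(p,F\circ c)\le\eta$ for some encoders $c$ and some locally ordered $F$ with all $|A_i|\le K$;*
- *the unimodal predictors $q_i$ satisfy $\mathbb E\|q_i(X_i)-\Pr(Y=\cdot\,|X_i)\|\le\eta$.*

*Then $p$ is within distance $O(m\lambda\eta)$ of a function of $(\phi_i(X_i),q_i(X_i))_{i\le m}$.*

The codes are built by greedily increasing the information that they share (Appendix A.8). By Appendix A.5, the theorem covers monotone and late fusion with $K=\operatorname{poly}(\kappa/\eta)$, for fixed $m$ and $k$.

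## 5 Conclusion and Limitations

We classified finite fusion heads by the number of multimodal labels they require. When effects cannot be reversed, that number is bounded in terms of modality dependence, whatever the complexity of the encoders. The results have several **limitations**:

1. The bounds are worst-case, and $\kappa$ can be very large for tightly aligned modalities.
2. In the middle case, the exponent of $1/\varepsilon$ is sharp for some heads, but we do not determine it for each head.
3. The auxiliary data must come from the marginals of the target task.
4. We report no experiments.

**Future work** could seek efficient learners for neural encoder classes and label bounds that are optimal for each $\mu$.

# Appendix

## A Detailed Proofs

### A.1 Rigidity (Theorem 2)

**Lemma 1.** *Let $F$ be locally ordered, and let $a,b$ be independent with the same law $P$ on $A$. Then*
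$$\mathbb E\|F(a)-F(b)\|\le\mathbb E\Psi(a,b)+10m\lambda\sum_i\|P-P_i\otimes P_{-i}\|.$$

*Proof.* First suppose that $P$ is a product law. Replacing $b_{-i}$ by $a_{-i}$ does not change $\mathbb E\langle\psi_i(a_i,b_i),F(b)\rangle$. Antisymmetry gives $\psi_j(\alpha,\alpha)=0$, so local order yields
$$\mathbb E\Psi(a,b)=\sum_i\mathbb E\big\langle\psi_i(a_i,b_i),F(a)-F(b_i,a_{-i})\big\rangle\ge\sum_i\mathbb E\|F(a)-F(b_i,a_{-i})\|.$$
Change $a$ into $b$ one coordinate at a time. The pair of points at step $i$ has the same law as $(a,(b_i,a_{-i}))$. By the triangle inequality, the last sum is at least $\mathbb E\|F(a)-F(b)\|$.

For general $P$, put $Q=\bigotimes_iP_i$. Splitting off one coordinate at a time gives
$$\|P-Q\|\le\sum_i\|P_{\ge i}-P_i\otimes P_{>i}\|\le\sum_i\|P-P_i\otimes P_{-i}\|.$$
The function $\|F(a)-F(b)\|-\Psi(a,b)$ takes values in an interval of length $1+4m\lambda\le5m\lambda$. Its mean under $Q\otimes Q$ is nonpositive. Since $\|P\otimes P-Q\otimes Q\|\le2\|P-Q\|$, the lemma follows. ∎

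**Lemma 2** (Pinning). *Let $c$ be a random encoder tuple with finite support, and let $t\ge1$. There is a list $W$ of the values of $c$ at no more than $t-1$ fixed inputs with the following property. Let $P^{w,x}$ be the law of $c(x)$ given $W=w$, and put $\tau_i(w,x)=\|P^{w,x}-P^{w,x}_i\otimes P^{w,x}_{-i}\|$. Then, for $X\sim\mu$ independent of $c$ and for every $i$,*
$$\mathbb E\,\tau_i(W,X)\le\sqrt{\kappa\log|A|/(2t)}.$$

*Proof.* For any inputs $x^0,\dots,x^t$, the chain rule gives
$$\sum_{j=1}^tI\big(c(x^0);c(x^j)\mid c(x^1),\dots,c(x^{j-1})\big)\le\log|A|.$$
Average over independent inputs from $\mu$. For some $j$ and some fixed $x^1,\dots,x^{j-1}$, the list $W=(c(x^1),\dots,c(x^{j-1}))$ satisfies
$$\mathbb E_{x,x'\sim\mu}\,I(c(x);c(x')\mid W)\le\log|A|/t.$$
By data processing, the same bound holds for $I(c_i(x_i);c_{-i}(x'_{-i})\mid W)$. The point $(x_i,x'_{-i})$ has law $\mu_i\otimes\mu_{-i}$. Pinsker's inequality therefore gives
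$$\mathbb E_W\,\mathbb E_{\mu_i\otimes\mu_{-i}}\tau_i^2\le\log|A|/(2t).$$
Apply (1) and Jensen's inequality. ∎

*Proof of Theorem 2.* It suffices to treat finite nonempty $V$. Draw $c$ uniformly from $V$ and take $W$ from Lemma 2. Let $c'$ be a conditionally independent copy of $c$ given $W$. Apply Lemma 1 to each $P^{w,x}$ and average:
$$\mathbb E\operatorname{dist}(F\circ c,F\circ c')\le\delta+10m^2\lambda\sqrt{\kappa\log|A|/(2t)}\le2\delta.$$
Distinct members of $V$ are more than $4\delta$ apart, so $\Pr(c=c')\ge1/2$. Each possible value of $W$ contributes exactly $1/|V|$ to this probability, and there are at most $|A|^{t-1}$ values. Hence $|V|\le2|A|^{t-1}\le|A|^t$. ∎

### A.2 Building a list and selecting from it

Put $n_A=\sum_i|A_i|$, and let $0<\eta\le1/2$.

**Lemma 3** (Short list). *Let $\mathcal F$ be a finite family of locally ordered heads on $A$, with certificates bounded by $\lambda$. Suppose $\operatorname{dist}(p,F^*\circ c^*)\le\eta$ for some $F^*\in\mathcal F$ and $c^*\in\mathcal C$. From*
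$$N=O\big((d\,n_A\log(n_A/\eta)+\log|\mathcal F|)/\eta^2\big)$$
*auxiliary samples, one can build a list of $L$ models $F\circ c$ such that, with probability 0.99, some member is within $35m\lambda\eta$ of $p$ and*
$$\log L\le\log|\mathcal F|+\min\big\{\lceil m^2\kappa\log|A|/\eta^2\rceil\log|A|,\ \ d\,n_A\log(eN/d)\big\}.$$

*Proof.* For a head $F$ with certificate $\psi$, a *test* is a function $u(x_i)=\psi_i(c_i'(x_i),c_i''(x_i))$, where $i\le m$ and $c',c''\in\mathcal C$. Define
$$D_F(c)=\sup_u\big|\mathbb E\langle u(X_i),F(c(X))\rangle-\mathbb E\,u(X_i)_Y\big|.$$
Let $\hat D_F(c)$ be the empirical version. Its first mean uses the unlabeled data, and its second uses the labeled data for modality $i$. We also estimate distances between models on the unlabeled data.

By Sauer's lemma, $\mathcal C$ has at most $(eN/d)^{dn_A}$ restrictions to $N$ points. Each function being averaged is specified by a head, an index $i$ and at most three members of $\mathcal C$. Uniform convergence therefore shows that, with probability 0.99, all $|\hat D_F-D_F|\le\lambda\eta$ and all distances between models with a common head are accurate within $\eta$. Assume this event.

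Let $V_F=\{c:\hat D_F(c)\le3\lambda\eta\}$. Since $D_{F^*}(c^*)\le2\lambda\eta$, we have $c^*\in V_{F^*}$. For $c,c'\in V_F$, the tests $\psi_i(c_i,c_i')$ give
$$\mathbb E\Psi(c(X),c'(X))\le m\big(D_F(c)+D_F(c')\big)\le8m\lambda\eta=:\delta.\tag{4}$$
From each $V_F$, choose a maximal subset whose empirical pairwise distances exceed $4\delta+\eta$. The list is the union of these subsets.

Within a subset, true distances exceed $4\delta$, so Theorem 2 gives the first size bound. Its members are distinct on the unlabeled sample, so Sauer's lemma gives the second. By maximality, some member is within $4\delta+2\eta$ of $F^*\circ c^*$, and hence within $35m\lambda\eta$ of $p$. ∎

The next lemma is standard (for part (a), see Devroye and Lugosi, 2001). Write $\mathbf 1_y$ for the point mass at $y$.

**Lemma 4** (Selection). *Suppose a list of $L$ predictors has a member within $\rho$ of $p$. With probability 0.99, $M$ multimodal labels select a member whose error is at most:*

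- *(a) $3\rho+O(\sqrt{\log(2L)/M})$ in general;*
- *(b) $O_F(\rho+\log(2L)/M)$, if $p$ and all members take values in the range of one head $F$.*

*Proof.* (a) For members $f,g$, let $u_{fg}(x)\in\{0,1\}^k$ indicate the classes where $f(x)$ exceeds $g(x)$. Then $\operatorname{dist}(f,g)=\mathbb E\langle u_{fg},f-g\rangle$. Score a member $h$ by
$$\max_{f,g}\big|\mathbb E\langle u_{fg}(X),h(X)-\mathbf 1_Y\rangle\big|.$$
This score is at most $\operatorname{dist}(h,p)$, and the distance between two members is at most the sum of their scores. By Hoeffding's inequality, all scores can be estimated within $O(\sqrt{\log(2L)/M})$. Choose the smallest empirical score.

(b) Put $Z_f=|\mathbf 1_Y-f(X)|_2^2-|\mathbf 1_Y-p(X)|_2^2$. Then $\mathbb EZ_f=\mathbb E|f-p|_2^2$, $|Z_f|\le2$ and $\mathbb EZ_f^2\le8\,\mathbb EZ_f$. By Bernstein's inequality and a union bound, the member $\hat f$ with least empirical squared loss satisfies
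$$\mathbb EZ_{\hat f}\le3\min_f\mathbb EZ_f+O(\log(2L)/M).$$
On the finite range of $F$, squared Euclidean distance and total variation distance agree up to constant factors. ∎

### A.3 The trichotomy (Theorem 1)

**Upper bounds.** Take $\mathcal F=\{F\}$, and let $\eta$ be a small constant multiple of $\varepsilon$.

In case 1, use a global certificate and output $F\circ c$ for any $c\in V_F$. By (2) and (4), its error is at most $8m\lambda\eta$. This argument does not involve $\kappa$.

In case 2, combine Lemmas 3 and 4(b).

In case 3, list one model for each restriction of $\mathcal C$ to the unlabeled sample. Then $\log L=O(d\log(1/\eta))$, and by uniform convergence some member is within $\eta$ of $p$. Apply Lemma 4(b).

**Lower bounds.** We hide independent bits from the auxiliary data.

**Lemma 5.** *Let $(\mu,p^s)$, $s\in\{0,1\}^r$, be tasks with the same unimodal marginals. Let $B_1,\dots,B_r$ be disjoint input sets, each of mass $w/r$. Suppose that $p^s$ does not depend on $s$ outside these blocks. Suppose also that on $B_j$ it depends only on $s_j$, and that its two values are everywhere at least $\gamma$ apart. Then learning to an error below $w\gamma/4$ requires $M>r/(4w)$.*

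*Proof.* Draw $s$ uniformly. The auxiliary data are independent of $s$. If $M\le r/(4w)$, then by Markov's inequality, with probability at least $1/2$, at least half of the blocks contain no labeled multimodal example.

Given all the data, the bits of these blocks are uniform. Flipping all of them moves $p^s$ by at least $w\gamma/2$. Any output therefore has error at least $w\gamma/4$ with conditional probability at least $1/2$. The failure probability is at least $1/4$. ∎

Let $\gamma$ be the least nonzero distance between values of $F$, and put $w=5\varepsilon/\gamma$. Lemma 5 then gives $M\gtrsim r/\varepsilon$. The encoder classes below have at most $2^r$ members, so their dimension is at most $r$.

We use Gordan's theorem: for finitely many vectors, either some linear functional is positive on all of them, or some convex combination of them is zero.

*Case 2.* No maps $\psi_i$, antisymmetric or not, make $\Psi(a,b)>0$ on all pairs with $F(a)\ne F(b)$. Otherwise a large multiple of $\psi_i(\alpha,\beta)-\psi_i(\beta,\alpha)$ would be a global certificate. By Gordan's theorem, there is a law $\pi$ on these pairs such that
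$$\sum_{(a,b):\,a_i=\alpha,\ b_i=\beta}\pi(a,b)\big(F(a)-F(b)\big)=0\qquad\text{for all }i,\alpha,\beta.\tag{5}$$

With probability $1-w$, let every modality equal a dummy symbol with a fixed code. Otherwise draw $j\in[r]$ uniformly and $(a,b)\sim\pi$, and set $X_i=(j,a_i,b_i)$. Let $c_i^s(j,\alpha,\beta)$ be $\alpha$ if $s_j=0$ and $\beta$ if $s_j=1$.

By (5), the unimodal marginals do not depend on $s$. Also $\kappa(\mu)\le1+r\max_i|A_i|^2$. Lemma 5 thus applies with $r$ of order $\min\{\kappa,d\}$.

*Case 3.* Local order imposes separate conditions for each $i$ and each pair $\{\alpha,\beta\}\subseteq A_i$, and one of these systems is infeasible. Gordan's theorem gives a law $\pi$ on the $z\in A_{-i}$ with $F(\alpha,z)\ne F(\beta,z)$ such that $\mathbb E_\pi F(\alpha,z)=\mathbb E_\pi F(\beta,z)$.

Draw $X_{-i}\sim\pi$ and give these modalities identity encoders. Independently, let $X_i$ be a dummy symbol with probability $1-w$, and a uniform pair $(j,v)\in[d]\times\{0,1\}$ otherwise. Encode $(j,v)$ as $\alpha$ if $v=s_j$ and as $\beta$ otherwise.

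The law of $(X_i,Y)$ does not depend on $s$, by the choice of $\pi$. Neither does the law of $(X_{-i},Y)$, because $v$ is uniform. Since $X_i$ is independent of the rest, $\kappa(\mu)\le\max_l|A_l|$. Apply Lemma 5 with $r=d$. ∎

### A.4 Refinements (Proposition 3)

**(a)** Extend $G$ in (3) by a row and a column of zeros, indexed by a new code 0. This head is locally but not globally ordered. Put $w=50\varepsilon$.

Draw $j\in[r]$ and $u,v\in\{1,2\}$ uniformly, and set $X_1=(j,u)$ and $X_2=(j,v)$. With probability $1-w$, replace one uniformly chosen modality by a dummy symbol with code 0. Use the encoders $c_1^s(j,u)=u+1-s_j$ and $c_2^s(j,v)=v+s_j$. Block $j$ then carries the table $f^{s_j}$, and Lemma 5 applies with $\gamma=1/10$.

Now consider $\kappa(\mu)=\sum_x\mu(x)^2/(\mu_1(x_1)\mu_2(x_2))$. Each of the $4r$ block cells contributes at most $w^2$. The dummy row and the dummy column each contribute at most 1. So $\kappa(\mu)\le2+4rw^2$, and we may take $r$ of order $\min\{\kappa/\varepsilon^2,d\}$.

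**(b)** The negative part of $\log\omega_i$ has $\mu$-mean at most $1/e$. Hence $\mu(\omega_i>B)\le(I+1)/\log B$ for $B>1$. For $0\le h\le1$, we can therefore replace (1) by
$$\mathbb E_\mu h\le(I+1)/\log B+\big(B\,\mathbb E_{\mu_i\otimes\mu_{-i}}h^2\big)^{1/2}.$$
With $\log B=20m^2\lambda(I+1)/\delta$, the proof of Theorem 2 gives its conclusion with $4B$ in place of $\kappa$. This proves the upper bound.

In the construction for case 2,
$$I(X_i;X_{-i})\le H(X_i)\le\log2+w\log(r|A_i|^2).$$
So $r=\exp(\Omega(I/\varepsilon))$ is allowed, which proves the lower bound.

**(c)** Let $\eta$ be a small constant multiple of $\varepsilon$. Put $\zeta=\eta/(nk)$ and $t=\lceil m^2\kappa\log|A|/\eta^2\rceil$. Estimate $\mu$ and the laws of $(X_i,Y)$ within $\zeta$ in $\ell_1$, obtaining $\hat\mu$ and $\hat p_i$. The true encoders then satisfy
$$\Big|\sum_{x_{-i}}\hat\mu(x)F(c(x))_y-\hat p_i(x_i,y)\Big|\le2\zeta\qquad\text{for all }i,x_i,y.\tag{6}$$

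We build a list of randomized encoder tuples, with independent seeds for each member and modality. In each round, consider (6) together with the constraints
$$\mathbb E_{\hat\mu,\text{ seeds}}\|F(c(X))-F(\hat c(X))\|\ge C\eta\qquad\text{for each listed }\hat c,\tag{7}$$
where $C$ is a large constant. Solve the Sherali–Adams relaxation in the variables $c_i(x_i)$. It asks for consistent laws on all sets of at most $m(t+1)$ variables. Each inequality must hold in expectation after multiplication by the indicator of any assignment to at most $mt$ variables.

If this linear program is infeasible, stop. The true encoders then violate (7), so some listed member is within $O(C\eta)$ of $p$.

Otherwise, the proof of Lemma 2 applies to the local laws, because it involves only $t+1$ inputs at a time. By exhaustive search, find inputs and a value $w$ of positive probability with $\sum_i\mathbb E_{\hat\mu}\tau_i(w,X)=O(\eta)$. Add the tuple $\hat c$ that draws each code independently from its marginal given $w$.

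The law of $\hat c(x)$ is within $\sum_i\tau_i(w,x)$ of the conditioned local law. By (7), the new member is at distance at least $(C-O(1))\eta$ from each earlier one. Multiplying (6) by the indicator of $\{W=w,\ c_i(x_i)=\alpha\}$ and summing also gives
$$\big|\mathbb E\langle u(X_i,\hat c_i(X_i)),F(\hat c(X))-p(X)\rangle\big|=O(\eta)$$
for every $u$ with entries bounded by $\lambda$. For two members $\hat c,\hat c'$, apply this with $u(x_i,\alpha)=\mathbb E\psi_i(\alpha,\hat c_i'(x_i))$, and again with their roles exchanged. Summing over $i$ gives $\mathbb E\Psi(\hat c,\hat c')=O(\eta)$, with a constant independent of $C$.

Regard the seeds as parts of their modalities, which leaves $\kappa$ unchanged. For large $C$, Theorem 2 limits the number of rounds to $\exp(O(\kappa/\eta^2))$. The total time is $n^{O(t)}$. Finally, select a member by Lemma 4(b) and average its prediction over the seeds, which cannot increase its error. ∎

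### A.5 Unknown heads (Theorem 4)

We approximate each model within $\eta$ by a finite head, and then apply Lemmas 3 and 4(a) with $\eta$ a small multiple of $\varepsilon$. Put $K=\lceil4m^2k^2\kappa/\eta^2\rceil$.

**Monotone fusion.** Round the scores one modality at a time. At step $i$, let $\Phi_t(x_{-i})$ be the current prediction with score $i$ set to $t$. The function $h(t)=\mathbb E\Phi_t(X_{-i})$ is nondecreasing with values in $[0,1]$. So $\mathbb R$ splits into at most $K$ intervals, on each of which $h$ varies by at most $1/K$. Round every score to a representative of its interval.

For $t,t'$ in one interval, monotonicity gives
$$\mathbb E|\Phi_t-\Phi_{t'}|=|h(t)-h(t')|\le1/K.$$
By (1), the step changes the model by at most $\sqrt{\kappa/K}$ under $\mu$. All $m$ steps together cost at most $\eta/2$. Finally, round the values down to multiples of $1/q$, where $q=\lceil2/\eta\rceil$.

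Let $\mathcal F$ consist of the monotone tables on $[K]^m$ with such values. Each has the certificate $\psi_i(\alpha,\beta)=\operatorname{sign}(\alpha-\beta)\mathbf 1_1$, so $\lambda=1$. A table is specified by $q$ monotone subsets of $[K]^m$. Each subset is specified by a lattice path in each of $K^{m-2}$ planar slices. Hence $\log|\mathcal F|\le qK^{m-1}\log4$.

The encoders are scores followed by interval partitions, and have dimension $O(d)$. The two lemmas now give the stated bounds.

**Late fusion.** Recall that $\operatorname{softmax}(\theta)$ is the law of $\arg\max_y(\theta_y+\xi_y)$ for independent Gumbel variables $\xi_y$. Couple two logit vectors through the same $\xi$. The winner changes only if some pair of classes changes order. With $\sigma$ the logistic function,
$$\|\operatorname{softmax}\theta-\operatorname{softmax}\theta'\|\le\sum_{y<y'}\big|\sigma(\theta_y-\theta_{y'})-\sigma(\theta'_y-\theta'_{y'})\big|.$$
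At step $i$, apply the interval construction to each difference $g_{i,y}-g_{i,y'}$ and its logistic term. Round $g_i$ to a representative of its cell in the common refinement. There are at most $K^{k^2}$ cells, the encoders have dimension $O_k(d)$, and the total error is at most $m\sqrt{\kappa k^2/K}\le\eta/2$.

The resulting head is $\operatorname{softmax}(\sum_i\theta_i(a_i))$. To certify local order, put $v=\theta_i(\alpha)-\theta_i(\beta)$ and
$$\psi_i(\alpha,\beta)_y=\sum_{y'}\operatorname{sign}(v_y-v_{y'}).$$
Fix the other codes, and let $y$ and $y'$ be the coupled winners under $\alpha$ and $\beta$. If $y\ne y'$, then almost surely $v_y>v_{y'}$, so $\psi_i(\alpha,\beta)_y-\psi_i(\alpha,\beta)_{y'}\ge1$. Taking expectations proves the local version of (2) with $\lambda=k$, whatever the size of the logits.

Choose an $\eta/2$-net $\mathcal F$ among these heads, in the maximum distance over $A$. Then $\log|\mathcal F|=O(k|A|\log(k/\eta))=\operatorname{poly}(\kappa/\eta)$, and the two lemmas apply.

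**Lower bound.** Put $K=\lfloor\kappa/m\rfloor$. Draw $j_1,\dots,j_{m-1}\in[K]$ and $u,v\in\{1,2\}$ uniformly, and let $j_m=-\sum_{i<m}j_i$. Set $X_1=(j_1,u)$, $X_2=(j_2,v)$, and $X_i=j_i$ for $i>2$. Every alphabet has at most $mK\le\kappa$ symbols.

Use the scores $2j_1+u$, $2j_2+v$ and $j_i$ for $i>2$. Since $\sum_ij_i=0$, score vectors from different blocks $j$ are incomparable. Any assignment of $f^0$ or $f^1$ to each block is therefore monotone on the support. It extends monotonically to $\mathbb R^m$ by taking the maximum over dominated support points, or 0 if there are none. Apply Lemma 5 with $r=K^{m-1}$, $w=1$ and $\gamma=1/10$. ∎

### A.6 Estimating interactions (Corollary 6)

We use the following continuity bound (Winter, 2016). If two laws of $(X,Y)$ on finite alphabets are within $\tau$ in total variation, their values of $H(Y|X)$ differ by at most
$$2\tau\log k+(1+\tau)\,h_2\big(\tau/(1+\tau)\big),\tag{8}$$
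where $h_2$ is binary entropy. For two modalities, continuity of the following kind was proved by Rauh et al. (2019).

**Lemma 6.** *If all unimodal marginals of two tasks are within $\tau\le1/2$, their values of $J$ differ by $O_{m,k}(\tau\log(1/\tau))$.*

*Proof.* Draw $(X,Y)$ from a law attaining $J$ for the first task. Generate $Y'$ from $Y$ alone, by a maximal coupling of the two label laws. If $Y'=Y=y$, generate each $X_i'$ from $X_i$ by a maximal coupling of the two conditional laws given $y$. Otherwise draw each $X_i'$ afresh from the second task's conditional law given $Y'$.

Then $(X',Y')$ has the second task's unimodal marginals. It differs from $(X,Y)$ with probability at most $(2m+1)\tau$. Apply (8), and then exchange the two tasks. ∎

For the corollary, give the fresh inputs their empirical law and label them according to $f$. With probability 0.99, the unimodal marginals of this law are within $O(\varepsilon)$ of the true ones, and the empirical means of $H(f(X))$ and $\max_yf(X)_y$ are accurate within $\varepsilon$.

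The second mean estimates the Bayes accuracy within $2\varepsilon$. Lemma 6 and (8) control $J$, $H(Y|X)$, $H(Y|X_i)$ and $H(Y)$, and these determine all the interactions. ∎

### A.7 Few labels versus none (Theorem 5)

**An almost balanced signed measure.** The symbols of $X_1$ are the triples
$$(j+1,0,j),\qquad(0,j+1,j),\qquad(j,j,j)\qquad(0\le j<n),$$
with weights $\nu=2^{-j-1},\ 2^{-j-1},\ -2^{-j}$, respectively. The sum $\sum_{v:v_\ell=j}\nu(v)$ vanishes except when $\ell\in\{1,2\}$ and $j\in\{0,n\}$, where it is $\pm2^{-n}$.

Put $u_1(j)=u_2(j)=3^j$ and $u_3(j)=-2\cdot3^j-1$. Then $u(v)=\sum_\ell u_\ell(v_\ell)$ equals $3^j$ on the first two triples and $-1$ on the third. So $u(v)$ has the sign of $\nu(v)$.

The symbols of $X_2$ are the pairs $(\ell,j)\in\{1,2,3\}\times\{0,\dots,n\}$. Call the cells $(v,(\ell,v_\ell))$ *active*. Let the modalities be independent, with masses proportional to $2^{-v_3/2}$ and $2^{-j/2}$. Both normalizing constants are below 11, so each active cell has mass at least $|\nu(v)|/200$.

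**A deterministic task.** Index the classes modulo 3. Give the symbol $(\ell,j)$ the logits $u_\ell(j)$, $0$ and $-B$ on classes $\ell$, $\ell+1$ and $\ell+2$. Give the symbol $v$ logits $\theta$ with
$$\theta_\ell-\theta_{\ell+1}=u(v)/3-u_\ell(v_\ell).$$
These three equations are consistent because their right sides sum to zero.

For large $B$, the winning class at an active cell is $\ell$ if $\nu(v)>0$, and $\ell+1$ otherwise. Perturb the logits slightly to remove ties elsewhere. Let $P$ be the joint law in which $Y$ is the winner. Then $H_P(Y|X)=0$, and scaling the logits shows that $P$ is a limit of late-fusion tasks.

**A noisy task with almost the same marginals.** Obtain $Q$ by adding $\nu(v)(\mathbf 1_{\ell+1}-\mathbf 1_\ell)/400$ to the joint mass vector of each active cell. This moves at most half of the cell's mass away from the winner, so $Q$ is a probability law with input law $\mu$.

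The three changes for each $v$ cancel, so the law of $(X_1,Y)$ is unchanged. The law of $(X_2,Y)$ changes by at most $2^{-n}$. The symbol $v=(0,0,0)$ alone contributes Bayes error $3/400$. Since entropy is at least the Bayes error, $H_Q(Y|X)\ge3/400$.

Let $Q^*$ have maximum entropy among laws with the pairwise marginals of $Q$. Then $H_{Q^*}(Y|X)\ge3/400$. On a finite set, the maximum-entropy law under linear constraints lies in the closure of the corresponding exponential family (Csiszár and Shields, 2004, Section 3). Since $\mu$ has full support, $Q^*$ is a limit of late-fusion tasks with input law $\mu$.

**Conclusion.** Choose late-fusion tasks with input law $\mu$ within $2^{-n}$ of $P$ and of $Q^*$. By (8) and Lemma 6, their conditional entropies and their synergies both differ by at least $3/400-o(1)$. By (8), their distance is bounded below by a positive constant.

Both tasks satisfy $S=\underline S_{\rm R}$. Indeed, any law $Q'$ with the pairwise marginals of a late-fusion task $p$ has
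$$H_{Q'}(Y|X)\le\mathbb E_{Q'}[-\log p(X)_Y]=H_p(Y|X),$$
because this expectation depends only on those marginals.

The auxiliary datasets of the two tasks are within $O(N2^{-n})$ in total variation. For small $\varepsilon_0$, a successful learner or estimator distinguishes them. Hence $N=\Omega(2^n)$. ∎

### A.8 Task-independent codes (Theorem 7)

Fix an $\eta$-net of $\Delta_k$ with $K_0=(O(k/\eta))^k$ points, and let $\bar q_i$ be $q_i$ rounded to this net.

**Building the codes.** Start with constant maps $\phi_i$. Whenever appending some maps $\mathcal X_i\to[KK_0]$ would increase the total correlation of $(\phi_i(X_i))_i$ by more than $\eta^2$, append them. By data processing, this happens at most $T/\eta^2$ times, which gives the stated code length.

**Approximate independence.** Put $a=c(X)$ and $Z_i=(\phi_i(X_i),\bar q_i(X_i))$. Given $X$, draw the $b_i$ independently, each from the law of $a_i$ given $Z_i$. Let $P$ be the law of $(Z,a,b)$.

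Define $\tilde P$ by keeping the law of $\phi$, drawing the pairs $(\bar q_i,a_i)$ independently from their laws given $\phi_i$, and drawing $b$ as before. Then
$$\mathrm{KL}(P\|\tilde P)=\sum_iH(\bar q_i,a_i\mid\phi_i)-H(\bar q,a\mid\phi).$$
This is exactly the increase in total correlation from appending the maps $(\bar q_i,c_i)$. It is at most $\eta^2$, so $\|P-\tilde P\|\le\eta$.

Under $\tilde P$ and given $Z$, the tuples $a$ and $b$ are independent with a common product law. Apply Lemma 1 and antisymmetry, and then return to $P$:
$$\mathbb E\|F(a)-F(b)\|\le2\sum_i\mathbb E\langle\psi_i(a_i,b_i),F(a)\rangle+O(m\lambda\eta).$$

**Bounding each term.** In term $i$, make three replacements.

1. Replace $F(a)$ by $p(X)$, at a cost of at most $2\lambda\eta$.
2. Replace $p(X)$ by $\Pr(Y=\cdot\,|X_i)$. This costs nothing, because $(a_i,b_i)$ depends on $X$ only through $X_i$.
3. Replace that by $\bar q_i(X_i)$, at a cost of at most $4\lambda\eta$.

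The remaining expectation is zero. Given $Z_i$, the vector $\bar q_i$ is fixed and $a_i,b_i$ are exchangeable, while $\psi_i$ is antisymmetric.

Thus $\mathbb E\|F(a)-F(b)\|=O(m\lambda\eta)$. The predictor $\mathbb E[F(b)\mid X]$ is a function of $Z$, and by Jensen's inequality it is within $O(m\lambda\eta)$ of $p$. ∎
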